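\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\title{Global Observability of Joint Steering, Hitch and Extrinsic Calibration for Trains of Non-Amplifying Trailers\\[0.4em]\large Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This report determines what one LiDAR on the last body of an articulated vehicle reveals about the whole vehicle. A planar bicycle-model tractor tows an unknown number $n$ of single-axle trailers without side slip. The steering bias, wheelbase, odometer scale, LiDAR extrinsics, trailer lengths, hitch offsets and joint angles are all unknown. We assume exact continuous measurements, joint angles reachable from the straight configuration, and a non-amplifying geometry: no trailer's rear overhang exceeds its hitch-to-axle length, and any forward hitch offset is smaller than the trailer lengths. We prove that one straight segment and one adjoining arc, both arbitrarily short, determine $n$ and all $3n+6$ unknowns globally up to one explicit ambiguity, provided that the arc is wide enough for a steady turn. The ambiguity is the order of consecutive trailers whose axles lie midway between their hitches. It comes from Bianchi permutability, and no trajectory removes it. Within this class of vehicles, straight-plus-arc motion therefore reveals everything that any motion can, however long the train.
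\end{abstract}

\section{Introduction}
Calibrating a robot from its own motion raises two questions: which parameters can be recovered at all, and which trajectories recover them. Mishra~\cite{mishra} studied a bicycle-model vehicle with unknown steering bias and LiDAR extrinsics. Using the rank test of Hermann and Krener~\cite{hk}, that report finds that a straight segment and an arc together give local weak observability. The result concerns one rigid body with known wheelbase and speed. The associated estimator~\cite{ekf}, however, was tested on an industrial tugger, whose purpose is to haul trailers. A tugger with $n$ trailers has $3n+6$ unknowns, and one might expect the calibration trajectory to grow with $n$.

This report shows that two motion primitives still suffice, and that they suffice globally. The only measurements are the tractor's two encoders and LiDAR odometry on the last body. The vehicles satisfy the geometric bounds~\eqref{eq:class} and a non-degeneracy condition that holds in every configuration reachable from the straight one. The arc must admit a steady turn. Theorem~\ref{thm:main} then says that two vehicles give the same measurements on one straight-plus-arc trajectory if and only if they do so on every trajectory. This happens exactly when they differ by exchanges of adjacent \emph{balanced} trailers, that is, trailers with the axle midway between the hitches. The lengths need not be generic, so trains of identical trailers are covered.

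For a single rigid body, joint odometry and sensor calibration is well developed~\cite{censi,kallasi}, and the case $n=0$ of our theorem is elementary. For articulated vehicles, Micha{\l}ek~\cite{michalek} estimates kinematic parameters from joint-angle data, whereas no joint angle is measured here. General results on analytic systems show that a generic input~\cite{sussmann}, or $2r+1$ generic experiments for $r$ parameters~\cite{sontag}, distinguish whatever is distinguishable. They neither name an input nor say what is distinguishable.

The exchange of balanced trailers is known in geometry. It is the Bianchi permutability of the bicycle correspondence~\cite{blpt}, and it moves the hitches by Adler's polygon recutting~\cite{adler,tt}. The matrices that we use are the Darboux matrices of that theory. Our contribution is the converse: there is no other ambiguity, even when only two segments are driven. The proof examines the complexified motion at infinity, an idea related to the bond theory of linkages~\cite{bonds}.

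Section~2 gives the model and the matrices. Section~3 treats arbitrary motion, rigid motion, one constant-curvature segment, and finally the combined trajectory.

\section{Problem Setup and Link Matrices}

Identify the plane with $\mathbb C$. The tractor is body $0$ and the trailers are bodies $1,\dots,n$. Body $j$ has axle midpoint $p_j$, heading $z_j=e^{i\theta_j}$ and \emph{twist} $(v_j,\omega_j)$. The no-slip and hitch constraints are
\[
\dot p_j=v_jz_j,\qquad \dot\theta_j=\omega_j,\qquad
q_j:=p_{j-1}-M_{j-1}z_{j-1}=p_j+L_jz_j .
\]
Thus the front hitch of body $j$ is $L_j>0$ ahead of its axle, and its rear hitch is $M_j$ behind the axle. We set $M_n=0$. The variable $t$ is the odometer reading, and
\[
v_0=\gamma,\qquad \omega_0=\gamma\kappa,\qquad
\kappa=\frac{\tan(\delta_m-b)}{L},\qquad |\delta_m-b|<\frac\pi2 .
\]
Here $\delta_m$ is the measured steering angle, $b$ its bias, $L>0$ the wheelbase and $\gamma>0$ the odometer scale. A jump in $\delta_m$ can be realized by steering while stopped. The LiDAR has position $p_n+(x_{\mathrm{off}}+iy_{\mathrm{off}})z_n$ and yaw $\theta_n+\theta_{\mathrm{off}}$. With joint angles $\beta_j=\theta_{j-1}-\theta_j$, the state is
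\[
x=\big(\gamma,\,L,\,b;\ M_0,L_1,M_1,\dots,L_n;\ x_{\mathrm{off}},y_{\mathrm{off}},\theta_{\mathrm{off}};\ \beta_1,\dots,\beta_n\big),
\]
where $\theta_{\mathrm{off}}$ and the $\beta_j$ are taken modulo $2\pi$.

\paragraph{Geometric bounds.} We assume throughout that
\begin{equation}\label{eq:class}
M_j\le L_j,\qquad M_k+L_j>0\qquad(1\le j\le n,\ 0\le k\le j).
\end{equation}
The second condition is automatic when no rear hitch is ahead of its axle. Near straight motion, trailer $j$ passes lateral displacement from its front hitch to its rear hitch with transfer function $(1-M_js)/(1+L_js)$. Under~\eqref{eq:class}, no trailer amplifies lateral oscillations.

A trailer is \emph{balanced} if $M_j=L_j$. All other bodies, including the tractor and the last body, are \emph{principal}. A principal trailer $a$ has $L_a^2-M_a^2>0$. We write $a^-$ for the nearest principal body ahead of it.

\paragraph{Shorthands.} Let $\lambda$ be an indeterminate, and put
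\[
U(w)=\begin{bmatrix}0&w\\ \bar w&0\end{bmatrix},\qquad
J_j=U(z_j),\qquad E_j=\diag\big(e^{i\theta_j/2},e^{-i\theta_j/2}\big).
\]
The point of a body at \emph{position} $m\in\mathbb R$ is $P=p+mz$. Its \emph{mirror point} is $P^*=p-mz$. The velocity and squared speed of $P$ are
\[
\dot P=(v+im\omega)z,\qquad \sigma_P=v^2+m^2\omega^2 .
\]
For $m\ne0$, the no-slip condition on the body is equivalent to
\begin{equation}\label{eq:riccati}
2m\dot z=\dot P-\overline{\dot P}\,z^2 .
\end{equation}

\paragraph{Links.} The matrix $F=\lambda-mJ$ satisfies
$2\lambda\dot F=U(\dot P^*)F-FU(\dot P)$.
Indeed, the terms in $\lambda$ agree because $P^*=P-2mz$, and the constant terms cancel because $\dot P^*\bar z=z\overline{\dot P}$.

Suppose that a moving point $Q$ is obtained from $P$ by passing to the mirror point $d$ times, each time on some non-slipping body and from a position $m_k\neq0$. The product
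\[
T=(\lambda-m_dJ^{(d)})\cdots(\lambda-m_1J^{(1)})
\]
of the corresponding factors is a \emph{link} from $P$ to $Q$. For $d=0$ we have $Q=P$ and $T=I$. Every link satisfies
\begin{equation}\label{eq:link}
2\lambda\dot T=U(\dot Q)T-TU(\dot P),\qquad
\sigma_Q=\sigma_P,\qquad \det T=\prod_k(\lambda^2-m_k^2).
\end{equation}
The adjugate $\adj T$ is a link from $Q$ to $P$. For $d\ge1$, the coefficient of $\lambda^{d-1}$ in $T$ is $\frac12U(Q-P)$.

If $P$ and $Q$ are points of bodies $a$ and $a'$, the link in body frames is
\[
\hat T=E_{a'}^{-1}TE_a=\sum_{k=0}^dC_k\lambda^{d-k}.
\]
The matrix $C_k$ is diagonal for even $k$ and antidiagonal for odd $k$. Also $\det C_0=1$, and $C_d$ is invertible. The differential equation in~\eqref{eq:link} becomes
\begin{equation}\label{eq:frame}
\frac{d\hat T}{dt}=\Omega_Q\hat T-\hat T\Omega_P ,
\end{equation}
where, for a point $P$ at position $m$ on a body with twist $(v,\omega)$,
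\[
\Omega_P=\frac12\diag(-i\omega,i\omega)+\frac{U_P}{2\lambda},\qquad
U_P=\begin{bmatrix}0&v+im\omega\\ v-im\omega&0\end{bmatrix}.
\]
In particular,
\begin{equation}\label{eq:det}
4\det\Omega_P=\omega^2-\sigma_P/\lambda^2 .
\end{equation}

\paragraph{Admissible states.} The \emph{front link} $T_a$ of a principal trailer $a$ runs from the rear hitch of $a^-$ to the front hitch of $a$. It has one factor $\lambda-L_jJ_j$ for each balanced trailer between them. We extend it at both ends to the link
\[
W_a=(\lambda-L_aJ_a)\,T_a\,(\lambda-M_{a^-}J_{a^-}),
\]
omitting the last factor if $M_{a^-}=0$.

A link is \emph{primitive} if $T(\lambda)\ne0$ for every $\lambda\in\mathbb C$. A product of consecutive factors of a primitive link is primitive. We write $T\propto T'$ if two links differ by a scalar rational function of $\lambda$. Proportional primitive links are equal, because that function has no zeros or poles and both leading coefficients are $I$.

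A state is \emph{admissible} if it satisfies~\eqref{eq:class} and every $W_a$ is primitive. The second requirement excludes only configurations that cannot be straightened.

\begin{lemma}\label{lem:adm}
Admissibility is preserved by driving forward or backward. Under~\eqref{eq:class}, every state reachable from $\beta_1=\dots=\beta_n=0$ is admissible.
\end{lemma}
\begin{proof}
The matrix $W_a(0)$ is invertible. For fixed $\lambda\ne0$, the differential equation in~\eqref{eq:link} is linear and homogeneous, so $W_a(\lambda)$ vanishes at all times or at none. In the straight configuration all $J_j$ are equal, so $W_a$ has eigenvalues $\prod(\lambda-m_k)$ and $\prod(\lambda+m_k)$. By~\eqref{eq:class}, no sum $m_k+m_l$ is zero. The two eigenvalues therefore have no common root.
\end{proof}

\section{Nonlinear Observability Analysis}

The output is the LiDAR pose at each time $t$, relative to its pose at $t=0$. We compare an admissible state $x$ with an admissible state $\tilde x$ under the same input $\delta_m$. The numbers of trailers may differ.

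A \emph{segment} is an interval of positive length on which $\delta_m$ is constant. On every segment that we use, the curvature of the first vehicle is assumed to satisfy
\begin{equation}\label{eq:turn}
\kappa^2c_j<1\quad(0\le j\le n),\qquad c_j=\sum_{k=1}^j\big(L_k^2-M_{k-1}^2\big).
\end{equation}
This holds on a straight line. On an arc it says that a steady turn exists, with axle $j$ on a circle of radius $(\kappa^{-2}-c_j)^{1/2}$. The vehicle need not be in that steady turn, and no such condition is imposed on $\tilde x$.

\subsection*{1) Arbitrary Motion: Exchange of Balanced Trailers}

Let trailers $j$ and $j+1$ be balanced, with $L_j\ne L_{j+1}$. Their \emph{exchange} swaps their dimensions and reflects the hitch $q_{j+1}$ in the perpendicular bisector of $q_jq_{j+2}$. With $w=L_jz_j+L_{j+1}z_{j+1}\ne0$, the new headings are
\[
z_j'=(w/\bar w)\,\bar z_{j+1},\qquad z_{j+1}'=(w/\bar w)\,\bar z_j .
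\]
All other bodies stay in place. Part (i) of the next lemma is Bianchi permutability~\cite{blpt,tt}, and we include its proof for completeness.

\begin{lemma}\label{lem:exchange}
\textup{(i)} An exchange preserves every $W_a$ and $T_a$, and it preserves the output for every input.

\textup{(ii)} Two runs of balanced trailers with the same first hitch and the same primitive link differ by exchanges. If their lengths occur in the same order, the runs coincide.
\end{lemma}
\begin{proof}
(i) The link from $P=q_j$ to $Q=q_{j+2}$ is
\[
T=\lambda^2-\lambda U(w)+L_jL_{j+1}\diag(z_{j+1}\bar z_j,\ \bar z_{j+1}z_j).
\]
The exchange preserves $w$ and $z_{j+1}\bar z_j$, so also
\[
T=\big(\lambda-L_jU(z'_{j+1})\big)\big(\lambda-L_{j+1}U(z_j')\big).
\]
Perform the exchange at every instant of a motion. We must check that the new trailers do not slip. By~\eqref{eq:link}, $T$ maps solutions of $2\lambda\dot\psi=U(\dot P)\psi$ to solutions of $2\lambda\dot\varphi=U(\dot Q)\varphi$. Hence the first system transports the kernel of $T$, and the second transports its image.

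At $\lambda=L_{j+1}$ the kernel is spanned by $(z_j',1)^\top$. This gives~\eqref{eq:riccati} for $z_j'$ at the point $P$, with $m=L_{j+1}$. At $\lambda=-L_j$ the image is spanned by $(z'_{j+1},1)^\top$. This gives~\eqref{eq:riccati} for $z'_{j+1}$ at the point $Q$, with $m=-L_j$. We thus have a motion of the new vehicle in which the tractor and the last body move as before.

(ii) The determinant of the link gives the multiset of lengths, so exchanges put both runs in the same order. If the first trailer has length $\ell$ and heading $z$, then $(z,1)^\top$ lies in the kernel of $T(\ell)$. Since $T(\ell)\ne0$, this determines $z$. Cancel that factor and repeat.
\end{proof}

For example, take a straight train containing adjacent balanced trailers with $L_j=1$\,m and $L_{j+1}=2$\,m. Exchanging them moves their common hitch by $2$\,m, yet no later maneuver reveals the change.

\subsection*{2) Rigid Case: Constant $\hat T$}

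Fix a time interval. A link is \emph{rigid} on it if $\hat T$ is constant. Two bodies are \emph{attached} if their relative pose is constant. A body is \emph{excited} if its twists span $\mathbb R^2$.

\begin{lemma}\label{lem:rigid}
\textup{(i)} If a link from $P$ on $a$ to $Q$ on $a'$ is rigid, then $(Q-P)/z_a$ is constant, and $a$ and $a'$ are attached.

\textup{(ii)} If $a$ and $a'$ are attached and $a$ is excited, then $a'$ is excited, and there are constants $\varepsilon=\pm1$ and $y\in\mathbb R$ with $z_{a'}=\varepsilon z_a$, $p_{a'}=p_a+iyz_a$ and
\begin{equation}\label{eq:twist}
v_{a'}=\varepsilon(v_a-y\omega_a),\qquad \omega_{a'}=\omega_a .
\end{equation}

\textup{(iii)} If in \textup{(i)} the body $a$ is excited and $P$ has position $m$, then $p_{a'}=p_a$. Moreover, either $Q=P$ and $T\propto I$, or $Q=P^*\ne P$ and $T\propto\lambda-mJ_a$.

\textup{(iv)} The front link of an excited principal trailer is not rigid.
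\end{lemma}
\begin{proof}
(i) Since $C_0$ is constant, so is $\theta_a-\theta_{a'}$. If $d\geq1$, the constancy of $C_1$ then gives that of $(Q-P)/z_a$. If $d=0$, then $Q=P$.

(ii) Write $z_{a'}=e^{i\phi}z_a$ and $p_{a'}=p_a+(\xi+iy)z_a$. The no-slip condition on $a'$ is
$\operatorname{Im}\big(e^{-i\phi}(v_a-y\omega_a+i\xi\omega_a)\big)=0$.
It is linear in the twist, so it holds for all twists. Hence $\sin\phi=0$ and $\xi=0$.

(iii) By~\eqref{eq:frame}, $\Omega_Q\hat T=\hat T\Omega_P$. By~\eqref{eq:twist}, this identity is linear in the twist of $a$, so it holds for all $(v,\omega)$. Let $m'$ be the position of $Q$. Taking determinants gives
\[
(v-y\omega)^2+m'^2\omega^2=v^2+m^2\omega^2 .
\]
Thus $y=0$ and $m'=\pm m$, so $Q\in\{P,P^*\}$.

Put $H=I$ if $Q=P$, and $H=\lambda-mJ_a$ otherwise. Then $(\adj H)T$ is a link from $P$ to $P$ that is constant in the frame of $a$. In that frame it commutes with $\Omega_P$ for all twists. Commuting at $(v,\omega)=(1,0)$ puts it in the span of $I$ and $U(1)$. The matrix $U(1)$ does not commute with $\Omega_P$ at $(0,1)$. Hence $(\adj H)T$ is scalar.

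(iv) Suppose that $T_a$ is rigid. By (i) and (ii), $a^-$ is excited. Write $M=M_{a^-}$ and $J=J_{a^-}$. By (iii) and primitivity, either $T_a=\lambda+MJ$ with $M\neq0$, or $T_a=I$. In the second case, $p_a=p_{a^-}$ gives $L_az_a=-Mz_{a^-}$, so $M\neq0$ and $\lambda-L_aJ_a=\lambda+MJ$. In both cases $W_a$ contains the product
$(\lambda+MJ)(\lambda-MJ)=(\lambda^2-M^2)I$,
which contradicts admissibility.
\end{proof}

\subsection*{3) Constant-Curvature Motion: Line or Arc}

Fix one segment. Choose a principal body $a$ of the first vehicle and a principal body $\tilde a$ of the second, and discard everything behind them. We consider the remaining principal bodies and their front links. We may also include a \emph{bridge}, meaning a link from the rear hitch of $a$ to the rear hitch of $\tilde a$.

The idea is that a link which is not rigid must become infinite somewhere on the complexified motion, and that the twists at such a place are very restricted. The following definition describes these limits algebraically.

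Let $K$ be a finitely generated field over $\mathbb C$ with a $\mathbb C$-linear derivation $\partial$. A \emph{formal motion} over $K$ assigns twists in $K^2$ to the principal bodies, not all zero. To each link it assigns a nonzero matrix polynomial $\hat T=\sum_{k=0}^d C_k\lambda^{d-k}$ over $K$, with $C_k$ diagonal for even $k$ and antidiagonal for odd $k$. We call the entries of the $C_k$ the \emph{coordinates} of the link, and put $\Delta=\det C_0$. The quantities $\sigma_P$, $U_P$ and $\Omega_P$ are given by the same formulas as before. We require:
\begin{itemize}
\item[(F1)] For each link, $\partial\hat T=\Omega_Q\hat T-\hat T\Omega_P+\mu\hat T$ for some $\mu\in K$.
\item[(F2)] For each link, $\sigma_P=\sigma_Q$ and $\det\hat T=\Delta\prod_k(\lambda^2-m_k^2)$.
\item[(F3)] The twists satisfy every homogeneous linear relation with constant coefficients that the actual twists satisfy on the segment.
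\item[(F4)] $K$ is algebraic over the field generated over $\mathbb C$ by the ratios of coordinates that belong to the same link.
\end{itemize}
Each $\hat T$ may be multiplied by a nonzero element of $K$ without affecting these conditions. So may $\partial$ and all the twists simultaneously. The coefficient of $\lambda^d$ in (F1) gives
\begin{equation}\label{eq:Delta}
\partial\Delta=2\mu\Delta .
\end{equation}
A link is \emph{degenerate} if $\Delta=0$. It is \emph{constant} if $\hat T$ is a $K$-multiple of a matrix polynomial over $\mathbb C$. A formal motion is \emph{terminal} if every link is degenerate or constant.

\begin{lemma}\label{lem:special}
If a link is not rigid on the segment, then it is degenerate in some terminal formal motion.
\end{lemma}
\begin{proof}
\emph{The actual motion is a formal motion.} The actual coordinates are analytic functions of $t$, so they generate an integral domain over $\mathbb C$. Let $K$ be its field of fractions. The coefficient of $\lambda^{-1}$ in~\eqref{eq:frame} gives $U_Q=C_dU_PC_d^{-1}$. Starting from the constant tractor twists, this shows that all twists lie in $K$. By~\eqref{eq:frame}, $K$ is closed under $\partial=d/dt$. Conditions (F1)--(F3) hold with $\mu=0$ and $\Delta=1$. Since $\Delta$ is a quadratic form in the coordinates, $\Delta=1$ gives (F4). It also shows that a link which is not rigid is not constant.

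It now suffices to prove the following reduction step. \emph{If a link $T$ is neither degenerate nor constant in a formal motion over $K$, then there is a formal motion over a field of smaller transcendence degree in which $T$ and all previously degenerate links are degenerate.} We apply this step to the given link first, and then repeat it for as long as possible.

\emph{Choice of a valuation.} Let $r$ be the transcendence degree of $K$. The coordinate vectors of the links define a $K$-point of a product of projective spaces. Its Zariski closure over $\mathbb C$ is an irreducible projective variety $Y$. By (F4), $K$ is a finite extension of $\mathbb C(Y)$, so $\dim Y=r$.

Since $T$ is not constant, the image of $Y$ in the projective space of $T$ has positive dimension. It therefore meets the quadric $\Delta=0$. Since $T$ is not degenerate, it is not contained in that quadric. Hence the zero set of $\Delta$ on $Y$ has a component $D$ of dimension $r-1$. The normalization of $Y$ in $K$ is finite over $Y$. A prime divisor above $D$ thus defines a discrete valuation $\ord$ of $K$, whose residue field $K_1$ is finite over $\mathbb C(D)$.

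Scale every link so that its coordinates have nonnegative order and one of them equals $1$. Their residues then generate $\mathbb C(D)$. Let $h$ be the value of $\Delta$ for the scaled link $T$, so that $h\ne0$ and $\ord h>0$. Divide $\partial$ and all twists by a twist component of least order. The twists now have nonnegative order, and their residues are not all zero.

\emph{The derivation descends to $K_1$.} For each link, (F1) at the coordinate equal to $1$ shows that $\ord\mu\ge0$. Then (F1) gives $\ord\partial u\ge0$ for every coordinate $u$.

Choose coordinates $u_1,\dots,u_{r-1}$ with algebraically independent residues. The valuation is trivial on $K_0=\mathbb C(u_1,\dots,u_{r-1})$. Hence $h$ is transcendental over $K_0$, and $K$ is finite over $K_0(h)$. By the Newton--Puiseux theorem, $K$ embeds over $K_0(h)$ in the field of Puiseux series in $h$ over the algebraic closure of $K_0$, in such a way that $\ord$ is proportional to the order in $h$. On that field consider the derivation
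\[
2\mu\,h\frac{\partial}{\partial h}+\sum_{k=1}^{r-1}(\partial u_k)\frac{\partial}{\partial u_k},
\]
where $\mu$ belongs to $T$ and the partial derivatives act term by term. By~\eqref{eq:Delta}, it agrees with $\partial$ on $K_0(h)$, and hence on the algebraic extension $K$. It never lowers the order of a series.

Thus $\partial$ preserves the valuation ring and its maximal ideal, and induces a derivation of $K_1$. The residues of the twists and links satisfy (F1)--(F4) over $K_1$. The link $T$ has become degenerate, and degenerate links have remained so.
\end{proof}

\begin{lemma}\label{lem:transfer}
In a formal motion, a degenerate link has $\sigma_P=\sigma_Q=0$. In a terminal formal motion, a link with $\sigma_P\ne0$ joins two bodies with the same $\omega^2$.
\end{lemma}
\begin{proof}
Suppose that $\sigma_P\ne0$. Let $C$ be the nonzero coefficient of the lowest power of $\lambda$ in $\hat T$. The lowest-order term of (F1) is $U_QC=CU_P$, so $\ker C$ is invariant under $U_P$. If $C$ were singular, its kernel would be a coordinate axis, because $C$ is diagonal or antidiagonal. But $U_P$ is invertible and swaps the axes. Hence $C$ is invertible, $\det\hat T\ne0$, and $\Delta\ne0$ by (F2).

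In a terminal formal motion this link is therefore constant. Scale it so that $\partial\hat T=0$. Then $\mu=0$ by~\eqref{eq:Delta}, and $\Omega_Q\hat T=\hat T\Omega_P$. Take determinants and use~\eqref{eq:det} together with $\sigma_P=\sigma_Q$.
\end{proof}

\begin{lemma}\label{lem:cascade}
Every terminal formal motion is of one of the following two types.
\begin{itemize}
\item[\textup{(R)}] $v_0\ne0$, and every principal body $j$ of the first vehicle satisfies
\[
v_j^2=(1-\kappa^2c_j)v_0^2,\qquad \omega_j^2=\kappa^2v_0^2 .
\]
In particular, its twist is $v_0$ times a nonzero real vector, and $\sigma\ne0$ at its hitches.
\item[\textup{(S)}] Both tractor twists vanish. If some twist of the first vehicle is nonzero, then $a$ is a trailer and
\[
\omega_a\ne0,\qquad v_a^2=-(L_a^2+S)\,\omega_a^2\quad\text{for some real }S\ge0 .
\]
The same statement holds for the second vehicle and $\tilde a$.
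\end{itemize}
\end{lemma}
\begin{proof}
Let $v_0\ne0$. By (F3), $\omega_0=\kappa v_0$, so the formulas in (R) hold for the tractor. If they hold for $j^-$, then $\sigma\ne0$ at its rear hitch by~\eqref{eq:turn}. Lemma~\ref{lem:transfer} gives $\omega_j^2=\kappa^2v_0^2$, and (F2) gives
\[
v_j^2=v_{j^-}^2-(L_j^2-M_{j^-}^2)\kappa^2v_0^2 .
\]
The balanced trailers cancel from the sum in~\eqref{eq:turn}, so $c_j-c_{j^-}=L_j^2-M_{j^-}^2$. This proves (R).

Let $v_0=0$. Both tractor twists then vanish by (F3). In either vehicle, let $j$ be the first principal body with nonzero twist, if there is one. By (F2), $v_j^2+L_j^2\omega_j^2=0$. So $\omega_j\ne0$, and the formula in (S) holds for $j$ with $S=0$. Whenever that formula holds for a principal trailer $k$, its rear hitch has
\begin{equation}\label{eq:rear}
\sigma=-(S+L_k^2-M_k^2)\,\omega_k^2\ne0 .
\end{equation}
By Lemma~\ref{lem:transfer} and (F2), the formula then holds for the next principal trailer, with $S$ increased by $L_k^2-M_k^2>0$.
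\end{proof}

We now return to the actual motion.

\begin{lemma}\label{lem:segment}
The following hold on a segment.

\textup{(i)} Every bridge is rigid.

\textup{(ii)} If $a$ is not excited, then all front links between the tractor and $a$ are rigid.

\textup{(iii)} Let the twists of $a$ and $\tilde a$ be related by~\eqref{eq:twist}. Suppose that one of these bodies is a trailer whose front link is not rigid. Then $y=0$, and the other body is a trailer whose length is no greater.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:special} and~\ref{lem:transfer}, a link that is not rigid has $\sigma=0$ at both ends in some terminal formal motion. We examine that formal motion in each case.

(i) In type (R), $\sigma\ne0$ at the rear hitch of $a$. In type (S), one of the vehicles has a nonzero twist, so $\sigma\ne0$ at its end of the bridge by~\eqref{eq:rear}. Both types are impossible.

(ii) Take the second vehicle to be a copy of the first, with $\tilde a=a$. By (F3), the two copies have equal twists. Type (R) is impossible, because it has $\sigma\ne0$ at every front link of the first vehicle. In type (S), $v_a/\omega_a$ is a nonzero imaginary number. But $a$ is not excited, so by (F3) its twist satisfies a nontrivial real linear relation. This is a contradiction.

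(iii) Let $(v,\omega)$ and $\ell$ be the twist and length of the given trailer, so that $v^2+\ell^2\omega^2=0$. By (F3), the other body has twist $(\pm(v-y'\omega),\omega)$, where $|y'|=|y|$. In type (R), both twists are $v_0$ times nonzero real vectors, which is impossible. The type is therefore (S).

One of the vehicles has a nonzero twist, so the common value $\omega$ is nonzero. Hence (S) applies to both vehicles, and the other body is a trailer, of length $\ell'$ say. Substituting $v=\pm i\ell\omega$ gives
\[
(\pm i\ell-y')^2=-(\ell'^2+S),\qquad S\ge0 .
\]
The imaginary part gives $y'=0$, and the real part gives $\ell\ge\ell'$.
\end{proof}

The next lemma lets us compare the vehicles one principal body at a time, starting from the rear. Since $\hat T$ is continuous in $t$, a link that is rigid on two adjacent segments is rigid on their union.

\begin{lemma}\label{lem:peel}
Consider one segment or the union of two adjacent segments. Let $a$ and $\tilde a$ be attached and excited on it, and not both tractors.

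\textup{(i)} Both bodies are trailers, with $L_{\tilde a}=L_a$, $p_{\tilde a}=p_a$ and $z_{\tilde a}=\varepsilon z_a$. Put $G=I$ if $\varepsilon=1$, and $G=\lambda-L_aJ_a$ if $\varepsilon=-1$. Then
\[
B=(\adj T_{\tilde a})\,G\,T_a
\]
is a rigid bridge from $a^-$ to $\tilde a^-$. In particular, these two bodies are attached.

\textup{(ii)} If $a^-$ is also excited, then $\varepsilon=1$, $T_{\tilde a}=T_a$, and the rear hitches of $a^-$ and $\tilde a^-$ coincide.
\end{lemma}
\begin{proof}
(i) Lemma~\ref{lem:rigid}(ii) gives~\eqref{eq:twist}. One of the bodies is a trailer. By Lemma~\ref{lem:rigid}(iv), its front link fails to be rigid on some segment. By Lemma~\ref{lem:segment}(iii), $y=0$ and the other body is a trailer of no greater length. The same argument applied to the other body shows that the lengths are equal.

The front hitches of $a$ and $\tilde a$ are now equal or mirror points, and $G$ is a link from the first to the second. Hence $B$ is a bridge for the vehicles cut behind $a^-$ and $\tilde a^-$. It is rigid by Lemma~\ref{lem:segment}(i).

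(ii) By Lemma~\ref{lem:rigid}(iii), $B\propto H$. Here $H=I$ if the two rear hitches coincide. Otherwise they are mirror points, and
\[
H=\lambda+M_{a^-}J_{a^-}=\lambda-M_{\tilde a^-}J_{\tilde a^-}.
\]
It follows that
\[
G\,T_a\,(\adj H)\propto T_{\tilde a},\qquad (\adj G)\,T_{\tilde a}\,H\propto T_a .
\]
The first left-hand side is a product of consecutive factors of $W_a$. The second is such a product for $W_{\tilde a}$, because $\adj G=\lambda-L_{\tilde a}J_{\tilde a}$ when $\varepsilon=-1$. All four links are therefore primitive, and both relations are equalities. Adding their degrees gives $\deg G+\deg H=0$. Thus $G=H=I$ and $T_{\tilde a}=T_a$.
\end{proof}

If two states have the same output, we place the vehicles so that their LiDAR poses coincide at all times. Their last bodies are then attached. A single segment can already identify all the trailers.

\begin{theorem}\label{thm:one}
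Let $x$ be admissible, with $n\ge1$ and trailer $1$ not balanced. Consider a segment that satisfies~\eqref{eq:turn} and on which $\beta_1$ is not constant. Let $\tilde x$ be admissible, have at most $n$ trailers, and give the same output on the segment. Then $\tilde x$ has exactly $n$ trailers. After exchanges, it has the same LiDAR extrinsics, the same $L_j$ and $M_j$ for $j\ge1$, and the same $\beta_j$ for $j\ge2$.
\end{theorem}
\begin{proof}
The link $T_1$ is not rigid, so every principal trailer of $x$ is excited by Lemma~\ref{lem:segment}(ii). Apply Lemma~\ref{lem:peel} repeatedly from the rear, and use Lemma~\ref{lem:exchange}(ii) on each run of balanced trailers. This matches trailers $2,\dots,n$ with the last $n-1$ trailers of $\tilde x$, up to exchanges. It also shows that trailer $1$ is attached to the preceding body $\tilde a$, with the same rear hitch if $n\geq 2$.

By Lemma~\ref{lem:peel}(i), $\tilde a$ is a trailer with the same length and axle midpoint. It must be the first trailer of $\tilde x$, so the rigid bridge between the tractors is $B=G$. If $\varepsilon=-1$, Lemma~\ref{lem:rigid}(i) makes $-2L_1z_1/z_0$ constant, contrary to the hypothesis on $\beta_1$. Hence $\varepsilon=1$.
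\end{proof}

One segment never determines the whole state, since $L$ and $b$ enter only through the single number $\kappa$. Moreover, a train in a steady turn moves as one rigid body, so such a segment does not even reveal $n$.

\subsection*{4) Combined Trajectory: Straight + Arc}

A second segment removes these degeneracies. The main result includes a straight segment and an arc, in either order, as the case $\kappa_1\kappa_2=0$.

\begin{theorem}\label{thm:main}
Let $x$ and $\tilde x$ be admissible states with any numbers of trailers. Consider two adjacent segments of any positive lengths, on which the curvatures $\kappa_1\ne\kappa_2$ of $x$ satisfy~\eqref{eq:turn}. Assume that $\kappa_1\kappa_2\le0$, or that the two wheelbases are equal. The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $x$ and $\tilde x$ give the same output on these two segments.
\item[\textup{(b)}] $\tilde x$ is obtained from $x$ by finitely many exchanges of adjacent balanced trailers.
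\item[\textup{(c)}] $x$ and $\tilde x$ give the same output for every steering input.
\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exchange}(i) shows that (b) implies (c), and (c) clearly implies (a). Assume (a), and work on the union of the two segments.

\emph{Every principal body of $x$ is excited.} The tractor is excited because $\kappa_1\ne\kappa_2$. Suppose that a principal trailer $a$ is not. By Lemma~\ref{lem:segment}(ii), all front links between the tractor and $a$ are rigid on each segment, and hence on the union. So $a$ is attached to the tractor, which contradicts Lemma~\ref{lem:rigid}(ii).

\emph{The trailers agree.} The last bodies are attached, so we may apply both parts of Lemma~\ref{lem:peel} repeatedly from the rear. At each step the two principal trailers have the same pose, length and front link. The preceding principal bodies are attached and have the same rear hitch. The process stops only when both bodies are tractors.

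\emph{The tractors agree.} For the tractors,~\eqref{eq:twist} reads
\[
\tilde\gamma=\varepsilon\gamma(1-y\kappa_k),\qquad
\tilde\gamma\tilde\kappa_k=\gamma\kappa_k\qquad(k=1,2).
\]
Since $\kappa_1\ne\kappa_2$, we have $y=0$. Both scales are positive, so $\varepsilon=1$, $\tilde\gamma=\gamma$ and $\tilde\kappa_k=\kappa_k$.

All corresponding principal bodies now have the same poses and hitches. Their hitch offsets and the LiDAR extrinsics are therefore equal. By Lemma~\ref{lem:exchange}(ii), the runs of balanced trailers between them agree up to exchanges.

Finally, let $\delta_1,\delta_2$ be the measured steering angles. Both wheelbases solve the equation
\begin{equation}\label{eq:wheelbase}
\delta_2-\delta_1=\arctan(L\kappa_2)-\arctan(L\kappa_1).
\end{equation}
If $\kappa_1\kappa_2\le0$, its right-hand side is strictly monotone in $L$. Thus $\tilde L=L$ under either hypothesis, and $\tilde b=\delta_1-\arctan(L\kappa_1)=b$.
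\end{proof}

Lemma~\ref{lem:exchange} also counts the solutions. Suppose that a maximal run contains $d$ balanced trailers, whose distinct lengths have multiplicities $d_1,\dots,d_s$. Under the hypotheses of Theorem~\ref{thm:main}, the number of admissible states consistent with the measurements is exactly
\[
\prod_{\text{runs}}\frac{d!}{d_1!\cdots d_s!}.
\]
In particular, \emph{the number of trailers and all $3n+6$ states are globally determined if and only if no two adjacent trailers are balanced with different lengths.}

The theorem also covers a left arc followed by a right arc, which can be commanded without knowing $b$ exactly. The sign condition is needed when the wheelbase is unknown. If $\kappa_1\kappa_2>0$, then $1/(L\kappa_1\kappa_2)$ solves~\eqref{eq:wheelbase} as well, and it differs from $L$ unless $L^2\kappa_1\kappa_2=1$.

\section{Conclusion}
This report classified the admissible tractor--trailer states that cannot be told apart by the tractor's encoders and one LiDAR on the last body. Such states differ only in the order of balanced trailers within each consecutive run. Steering bias, wheelbase, odometer scale, LiDAR extrinsics, the number of trailers, and the dimensions and relative poses of all principal bodies are globally observable.

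For trajectory design, a straight segment and an adjoining arc that admits a steady turn already achieve this limit, and one segment never does. The number of motion primitives required is therefore exactly two, for every length of train. Recovering the order of unequal balanced trailers requires additional sensing or prior knowledge.

The results concern uniqueness from exact measurements in the no-slip model. They give no bound on sensitivity to noise, which may be severe for short segments or long trains. Amplifying trailers with $M_j>L_j$, and turns that violate~\eqref{eq:turn}, are not covered. Lemma~\ref{lem:cascade} uses both restrictions, and we leave open whether they can be removed.

\end{document}
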